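# Two Layers Count Tokens, Three Count Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft induction heads smooth in-context counts in the manner of Jelinek and Mercer (D'Angelo et al., 2026), but their distance from the optimum under a hierarchical Dirichlet prior is unknown. We determine it for first-order chains whose length $T$ is proportional to the vocabulary size. Our transformers may copy tokens from the prompt, and each layer delivers up to $T^{1/2-\varepsilon}$ bits to a position. If the first layer is positional, the best two-layer model is asymptotically the soft induction head itself, and its excess log-loss tends to an explicit positive constant. An arbitrary first layer lowers this to a second explicit positive constant, approached by a Good–Turing-type reweighting. A third layer removes the excess loss by computing Kneser–Ney continuation counts. For suitable parameters, two layers miss almost the entire benefit of the hierarchy.

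## 1 Introduction

An induction head predicts the next token by finding earlier occurrences of the current context and copying their successors (Olsson et al., 2022). On Markov chains this yields transition counts (Edelman et al., 2024), and two layers suffice at every order (Ekbote et al., 2025).

D'Angelo et al. (2026) showed that the circuit also smooths its counts. Finite attention weights mix in shorter contexts, and a beginning-of-sequence (BOS) token supplies pseudo-counts. Under an independent Dirichlet prior, their family contains the Bayes predictor as a limit. Under a hierarchical prior it matches trained two-layer transformers in their experiments, and they leave its optimal parameters open.

Classical language modeling suggests that something is missing. Jelinek–Mercer smoothing backs off to *token* counts, which record how often a word occurred. Kneser–Ney smoothing backs off to *type* counts, which record how many different words it followed, and it performs better (Chen and Goodman, 1999). We therefore ask:

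*How much can two layers improve on the soft induction head?*

We study a vocabulary comparable in size to the prompt, so that smoothing affects a constant fraction of predictions.

**Contributions.** We compute the optimal limiting loss, with matching constructions and lower bounds.

- **Optimality of soft context matching.** We find asymptotically optimal attention and BOS weights. Within our model, extra heads and MLPs cannot improve on them while the first layer is positional.
- **The exact cost of two layers.** Content-based attention in the first layer helps, but only as much as a nonlinear function of token counts does. A positive excess loss remains even at polynomial width.
- **Bayes optimality with three layers.** One more induction head detects repeated bigrams, which lets the last layer count types. This separates two layers from three in the population loss of an existing in-context learning task.

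## 2 Preliminaries

The vocabulary is $V=[n]$ and the prompt is $x=(x_1,\dots,x_T)$, with $T=\lfloor\tau n\rfloor$. Limits are taken as $n\to\infty$, with $\tau>0$ and the prior parameters fixed.

### 2.1 Copying Transformer Models

Position $s$ starts in the state $h_s=(s,x_s)$. A *layer of bandwidth $S$* appends to each state the vector
$$\sum_{j\le s}\Phi(h_s,h_j),\tag{1}$$
where $\Phi$ is any function into $\{-B,\dots,B\}^r$ and $r\log_2(2BT+1)\le S$.

This covers softmax attention with $H$ heads of dimension $d$, when exponentiated scores and values are $p$-bit fixed-point numbers and sums are exact. Its numerators and denominators have the form (1), with $S=O(Hd(p+\log T))$. Embeddings, positional encodings, MLPs, normalization and BOS are absorbed into the arbitrary functions.

The first layer is *positional* if its summand depends only on $(s,j,x_j)$. The lag-copying heads of D'Angelo et al. are an example.

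**Readout.** In an $\ell$-layer *copying transformer*, let $h_s$ be the states after $\ell-1$ layers, and let $\xi$ be the state at position $T$ after $\ell$ layers. The prediction is
$$f(m)=\frac1Q\Big[w_0(\xi,m)+\sum_{s:\,x_s=m}w(\xi,h_s)\Big].\tag{2}$$
Here $w_0,w$ are arbitrary real functions that make every bracket nonnegative, and $Q>0$ normalizes. We require the absolute values of the $n+T$ terms to sum to at most $C_0Q$, with $C_0$ independent of $n$. This is automatic for nonnegative weights.

Taking $w=0$ gives the usual unembedding. The second term covers gated mixtures of last-layer heads that copy tokens, as in pointer models (Merity et al., 2017). In particular, (2) includes the first-order estimator of D'Angelo et al.,
$$f(m)\ \propto\ \frac{e^\kappa}{n}+\sum_{s\ge2:\,x_s=m}e^{\beta\,\mathbb I\{x_{s-1}=x_T\}}.\tag{3}$$
It has two layers, a positional first layer and bandwidth $O(\log n)$.

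### 2.2 In-Context Learning of Hierarchical Markov Chains

**Generative process.** We use the hierarchical prior of D'Angelo et al. at order one, writing $a=\eta_0$ and $\eta=\eta_1$. Draw $\pi\sim\mathrm{Dirichlet}(a\mathbf 1)$, and then independent rows $P(b,\cdot)\sim\mathrm{Dirichlet}(\eta\pi)$. The sequence is a Markov chain with kernel $P$ and a uniform start.

**Counts.** Let $N(b,m)$ count the bigram $(b,m)$ in $x$, and set
$$N_m=\sum_bN(b,m),\qquad D_m=\#\{b:N(b,m)>0\},\qquad Y=\sum_mN(x_T,m).$$
These are the token count, the type count and the number of exact context matches.

**Bayes-optimal predictor.** Conjugacy given $\pi$ yields
$$p^*(m)=\frac{N(x_T,m)+\eta\hat\pi_m}{Y+\eta},\qquad\hat\pi=\mathbb E[\pi\mid x].\tag{4}$$
Its back-off probability is $\rho=\eta/(Y+\eta)$. The excess next-token log-loss of a predictor $f$ is $\mathcal E(f)=\mathbb E\,\mathrm{KL}(p^*\|f)$.

## 3 Two-Layer Transformers as Token Counters

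### 3.1 Main Result

The answer depends on the counts of a typical token.

**Definition 3.1 (Limiting counts).** Let $\nu(du)=\eta(1-u)^{\eta-1}du/u$ on $(0,1)$, and let $\chi(t)=1-(1+t/a)^{-a}$. Let $\psi\ge0$ be the unique continuous solution on $[0,\infty)$ of
$$\psi(t)=\int\chi(\psi(tu))\,\nu(du),\qquad\sup_{t>0}\frac{|\psi(t)-t|}{t^2}<\infty.\tag{5}$$
Put $\delta=\psi(\tau)$, and define a random pair $(N,D)$ by
$$\mathbb E[z^N\zeta^D]=\Big(1+\frac{(1-\zeta)\delta+\zeta\,\psi(\tau-\tau z)}a\Big)^{-a}.\tag{6}$$

For example, if $a=\eta=1$, then (5) becomes $t\psi'=\psi/(1+\psi)$, and $\psi$ is the Lambert function. Define
$$q=\frac{a+D}{a+\delta},\qquad q_0=1,\qquad q_1=1-\lambda+\frac{\lambda N}\tau,\qquad q_2=\mathbb E[q\mid N],$$
where $\lambda\in(0,1)$ maximizes $\mathbb E[q\log q_1]$. Finally, set
$$\Delta_i=\psi'(\tau)\,\mathbb E\Big[q\log\frac q{q_i}\Big].$$

**Theorem 3.1 (Optimal excess loss).** Fix $a,\eta,\tau>0$ and $\varepsilon\in(0,1/2)$. Then $\Delta_0>\Delta_1>\Delta_2>0$, and the following hold.

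1. Every sequence of two-layer copying transformers with bandwidth at most $n^{1/2-\varepsilon}$ and a positional first layer has $\liminf\mathcal E\ge\Delta_1$. The estimator (3) has $\mathcal E\to\Delta_1$ when
$$e^\beta=1+\frac{\tau n}{\eta\lambda},\qquad e^\kappa=\frac{\tau n(1-\lambda)}\lambda.$$
2. With the same bandwidth and an arbitrary first layer, $\liminf\mathcal E\ge\Delta_2$. Limits arbitrarily close to $\Delta_2$ are attained with bandwidth $O(\log n)$.
3. A three-layer copying transformer with bandwidth $O(\log n)$ has $\mathcal E\to0$. Its predictor is also a hard-attention limit of the disentangled architecture used by D'Angelo et al., with three layers and one head per layer.

The proof uses two results, established in Appendices C and D. For a function $g$ of the counts, write $g_m=g(N_m,D_m)$. Expectations of $g$ without a subscript refer to the law (6).

**Lemma 3.2 (Convergence of the counts).**

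- (a) Definition 3.1 is well posed. The support of $(N,D)$ is $\{(0,0)\}\cup\{(j,d):1\le d\le j\}$. The variable $D$ is negative binomial with mean $\delta$. Moreover, $\mathbb EN=\tau$ and $\mathbb E[qN]=\tau(1+1/a)$.
- (b) The empirical law of $(N_m,D_m)_{m\in V}$ converges in probability to the law of $(N,D)$.
- (c) $\mathbb E\sum_m|\hat\pi_m-q_m/n|\to0$.
- (d) $Y$ converges in law, and $\mathbb E\rho\to\psi'(\tau)>0$.

**Proposition 3.3 (First-layer states do not reveal types).** Let $h_s$ be the states after one layer of bandwidth at most $n^{1/2-\varepsilon}$. Let $\xi$ be any function of $x$ with $O(n^{1/2-\varepsilon})$ bits. Let $g$ be fixed and bounded. The following limits hold uniformly over functions $|F|\le1$.

- (a) If $\mathbb Eg=0$, then $n^{-1}\mathbb E\sum_mF(\xi,m)\,g_m\to0$.
- (b) If $\mathbb E[g\mid N]=0$, then $n^{-1}\mathbb E\sum_sF(\xi,h_s)\,g_{x_s}\to0$. For a positional layer, $\mathbb E[Ng]=0$ suffices.

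The intuition is that one layer can retrieve a token's predecessor and locate the token's earlier occurrences. It cannot also retrieve the predecessors of those occurrences.

### 3.2 Proof of Theorem 3.1

#### 3.2.1 The Constants

The concave function $\lambda\mapsto\mathbb E[q\log q_1]$ has derivative $1/a$ at $0$. It tends to $-\infty$ at $1$, since $\mathbb P(N=0)>0$. So its maximizer is interior and $\Delta_0>\Delta_1$.

At the maximizer, $\mathbb E[q/q_1]=\mathbb E[Nq/q_1]/\tau$. The average of these two numbers with weights $1-\lambda$ and $\lambda$ is $\mathbb Eq=1$. Hence
$$\mathbb E[1-q/q_1]=\mathbb E[N(1-q/q_1)]=0.\tag{7}$$

The mean $\mathbb E[D\mid N]$ is $0$ at $N=0$, is $1$ at $N=1$, and lies strictly between $1$ and $2$ at $N=2$. Thus $q_2\ne q_1$ and $q_2\ne q$. All three variables have mean one, so
$$\Delta_1-\Delta_2=\psi'(\tau)\,\mathbb E[q_2\log(q_2/q_1)]>0\qquad\text{and}\qquad\Delta_2>0.$$

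#### 3.2.2 The Loss of a Back-off Rule

Suppose that $\varphi(N,D)$ satisfies $0<c\le\varphi\le C(1+N)$ and $\mathbb E\varphi=1$. Let $f_\varphi(m)\propto N(x_T,m)+\eta\varphi_m/n$. We claim that
$$\mathcal E(f_\varphi)\to\psi'(\tau)\,\mathbb E[q\log(q/\varphi)].\tag{8}$$

The average $\bar\varphi=n^{-1}\sum_m\varphi_m$ lies in $[c,C(1+\tau)]$. It tends to $1$ in probability, by Lemma 3.2(b) and because $n^{-1}\sum_mN_m\to\mathbb EN$. The log-sum inequality and (4) give
$$\mathrm{KL}(p^*\|f_\varphi)\le\rho\sum_m\hat\pi_m\log\frac{n\hat\pi_m}{\varphi_m}+|\log\bar\varphi|.$$
For uniform $m$, the pair $(n\hat\pi_m,\varphi_m)$ converges in law to $(q,\varphi)$ and is asymptotically independent of $\rho$. Jensen's inequality gives $\mathbb E(n\hat\pi_m)^2\le\mathbb E(n\pi_m)^2\le1+1/a$. The positive part of $n\hat\pi_m\log(n\hat\pi_m/\varphi_m)$ is therefore uniformly integrable, which proves the upper bound in (8).

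For the lower bound, apply Fatou's lemma to the nonnegative variable $n[p^*\log(p^*/f_\varphi)-p^*+f_\varphi](m)$. With probability tending to one, $N(x_T,m)=0$, so its limit in law has mean equal to the right side of (8).

#### 3.2.3 Constructions

**Soft context matching.** With the stated $\beta$ and $\kappa$, the estimator (3) is exactly $f_{q_1}$. By (8), its excess loss tends to $\Delta_1$.

**Reweighting by rank.** Let $\varphi(N)=\mathbb E[q\mid\min(N,J)]$. The first layer appends $x_{s-1}$ and the rank $i_s=\#\{2\le j\le s:x_j=x_s\}$. Take $w_0=\eta\varphi(0)/n$, give position $1$ weight zero, and for $s\ge2$ take
$$w=\mathbb I\{x_{s-1}=x_T\}+\frac\eta n\big(\varphi(i_s)-\varphi(i_s-1)\big).$$
The sum in (2) telescopes to $f_\varphi$. The condition on $C_0$ holds because $\varphi$ is bounded above and away from zero. As $J\to\infty$, Jensen's inequality and Fatou's lemma give $\mathbb E[q\log\varphi]=\mathbb E[\varphi\log\varphi]\to\mathbb E[q_2\log q_2]$. So the limit in (8) approaches $\Delta_2$.

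**Counting types.** Layer 1 appends $x_{s-1}$. Layer 2 counts earlier copies of the bigram $(x_{s-1},x_s)$. Let $r_s$ indicate that there is such a copy, let $e_s=\mathbb I\{x_{s-1}=x_T\}$, and put $\alpha=\eta/(n(a+\delta))$. The weights $w_0=\alpha a$ and $w=e_s+\alpha(1-r_s)$, for $s\ge2$, give $f_q$. Its excess loss vanishes by (8).

A disentangled transformer has one-hot tokens, bilinear scores with relative positional biases, concatenated head outputs and a linear readout. To realize $f_q$ there, embed BOS as the zero vector and let layer 1 copy lag one. In layer 2, give key $j$ the score
$$\beta\Big(x_s^\top x_j+x_{s-1}^\top x_{j-1}-\tfrac32(\mathbf 1^\top x_s)(\mathbf 1^\top x_j)-\mathbb I\{j=s\}\Big).$$
Earlier copies of the bigram score $\beta/2$, BOS scores $0$, and all other keys score at most $-\beta/2$. As $\beta\to\infty$, the output becomes $r_s\cdot(x_s,x_{s-1})$.

Now $e_s$, $r_s$ and $e_sr_s$ are all bilinear in the states at $T$ and $s$. In layer 3, give each $s\ge2$ the score
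$$\log\alpha+e_s\log(1+1/\alpha)-\beta'r_s+e_sr_s\big(\beta'-\log(1+\alpha)\big).$$
Its exponential tends to $e_s+\alpha(1-r_s)$ as $\beta'\to\infty$. Use the positional bias to mask position $1$ and to give BOS the score $\log(\alpha an)$. If $o$ is the attention average of the token vectors, the linear readout $o+(\mathbf 1^\top x_T-\mathbf 1^\top o)\mathbf 1/n$ is $f_q$.

#### 3.2.4 Lower Bounds

Let $\bar q=q_1$ in the positional case, and $\bar q=q_2$ in general.

**Removing the normalizer.** Let $w_{\max}$ be the largest absolute value of a term in (2). Then $Q/w_{\max}\in[1/C_0,n+T]$. Append to $\xi$ the argument ($m$ or $h_s$) of that term, together with this ratio rounded to relative precision $1/n$.

The enlarged $\xi$ has $O(n^{1/2-\varepsilon})$ bits and determines a number $\hat Q=(1+O(1/n))Q$. Multiply all weights by $n/\hat Q$. We may then assume that $Q=n+O(1)$ and that the absolute values of the terms sum to at most $2C_0n$.

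**Truncation.** Fix integers $J$ and $t$. Let $n\Lambda_K$ be the number of terms exceeding $K$ in absolute value. We have $\sum_{i=1}^t2^i\Lambda_{2^i}\le4C_0$, so some $K=K(n)\in\{2,4,\dots,2^t\}$ satisfies
$$K\,\mathbb E\Lambda_K\le4C_0/t.$$
Call $m$ *regular* if $N_m\le J$, $N(x_T,m)=0$, and none of its terms exceeds $K$ in absolute value. At most $n\Lambda_K+Y$ tokens with $N_m\le J$ are irregular, and $\mathbb EY=o(n)$ by Lemma 3.2(d).

**Linearization.** Set $r_m=q_m/\bar q_m$ on regular tokens and $r_m=1$ elsewhere. The inequality $\log u\le u-1$ gives
$$\mathrm{KL}(p^*\|f)\ge\sum_mp^*(m)\log r_m+\sum_mf(m)(1-r_m).\tag{9}$$
On regular tokens, $p^*(m)=\rho\hat\pi_m$. By Lemma 3.2, the first sum has expectation
$$\psi'(\tau)\,\mathbb E[q\log(q/\bar q);\,N\le J]+O_J(1/t)+o(1).$$

For the second sum, put $g=(1-q/\bar q)\,\mathbb I\{N\le J\}$. Let $\tilde w_0,\tilde w$ be the weights with values outside $[-K,K]$ replaced by zero. A token with $N_m\le J$ has at most $J+2$ terms, so the second sum equals
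$$\frac1n\sum_m\tilde w_0(\xi,m)g_m+\frac1n\sum_s\tilde w(\xi,h_s)g_{x_s}+O_J\big(K\Lambda_K+K(Y+1)/n\big).\tag{10}$$

If $\bar q=q_2$, then $\mathbb E[g\mid N]=0$. Both sums in (10) have expectation $o(1)$ by Proposition 3.3.

If $\bar q=q_1$, subtract $\mathbb Eg$ from $g$ in the first sum and $\mathbb E[Ng]/\tau$ from $g$ in the second. The positional case of the proposition then applies. The subtraction costs at most $2C_0\max(|\mathbb Eg|,|\mathbb E[Ng]|/\tau)$, which vanishes as $J\to\infty$ by (7).

Let $n\to\infty$, then $t\to\infty$, then $J\to\infty$. This proves both lower bounds. ∎

## 4 Relation to Classical Smoothing Techniques

Each constant is the limiting excess loss of a classical choice of back-off distribution.

| Back-off rule | Classical counterpart | Limit | Optimal among |
|---|---|---|---|
| constant | add-$\alpha$ | $\Delta_0$ | (baseline) |
| affine in $N_m$ | Jelinek and Mercer (1980) | $\Delta_1$ | two layers, first positional |
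| $\mathbb E[q\mid N=N_m]$ | Good (1953) | $\Delta_2$ | two layers |
| affine in $D_m$ | Kneser and Ney (1995) | $0$ | all predictors |

The third rule gives a token the mean probability of the tokens sharing its count, which is the quantity that Good–Turing smoothing estimates. The fourth uses continuation counts without absolute discounting.

**Why copying is allowed.** If $w=0$, the argument of Section 3.2.4 needs only Proposition 3.3(a) and works with $\bar q=1$. At any fixed depth and the same bandwidth, it gives $\liminf\mathcal E\ge\Delta_0$. So in this regime a transformer must copy in order to beat additive smoothing.

**Size of the gap.** Exploiting the hierarchy fully saves $\Delta_0$ over additive smoothing. Two layers can miss nearly all of this saving.

**Corollary 4.1 (Two layers can miss almost everything).** For every $\eta>0$,
$$\lim_{\tau\to\infty}\ \lim_{a\to\infty}\ \Delta_2/\Delta_0=1.$$

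The proof is in Appendix C.5.

## 5 Conclusions

On large-vocabulary hierarchical chains, the soft induction head is asymptotically the best use of a positional first layer within our model. It is nevertheless a constant away from Bayes. Content-based attention recovers part of the difference by reweighting token counts. The remainder requires knowing which bigrams are repeats. Detecting them is itself an induction task, so using them takes a third layer.

## Appendix A: Overview and Limitations

Appendix B covers earlier work. Appendix C analyzes the random chain, proving Lemma 3.2(a)–(c) and Corollary 4.1. Appendix D proves Proposition 3.3 and Lemma 3.2(d).

**Limitations.** Our results concern first-order chains in a proportional limit, so they do not settle the tuning question at a fixed vocabulary size. The constants $\Delta_i$ can be numerically small. We make no claim about training.

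Some bandwidth restriction is necessary, since $O(n\log n)$ bits transmit the whole prompt. The range from $\sqrt n$ to $n$ remains open. In particular, the lower bounds do not cover first layers that compute full $n$-dimensional histograms. They also rely on the readout (2), including its bound on cancellation.

## Appendix B: Related Work

**Induction heads on Markov chains.** The closest work is D'Angelo et al. (2026), from which we take the task, the estimator (3) and the use of BOS for pseudo-counts. Their results and those of Ekbote et al. (2025) show what two layers can represent. We bound the loss from below. Feder and Urbanke (2026) observe that two-layer models fall short of Bayes when the rows share a hidden base law, and that deeper models with more training close most of the gap. Their prior and regime differ from ours.

**Transformer lower bounds.** Sanford et al. (2024) split attention into partial sums to show that one small layer cannot perform induction, and we use the same decomposition. Chen et al. (2024) prove a worst-case depth hierarchy for a specially designed composition task, with size threshold $T^{1/256}$ at depth two. Our bound is in distribution, holds up to $T^{1/2-\varepsilon}$ and identifies the optimal loss. It also allows a readout through which every position influences the prediction directly.

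**Types and tokens.** The link between hierarchical priors and type counts is due to MacKay and Peto (1995), and was developed by Teh (2006) and Goldwater et al. (2011). Lemma 3.2(c) is an asymptotic form of that link. Our contribution is to determine its cost in depth.

**Techniques.** Generating a sparse graph together with several short walks on it follows Bordenave et al. (2018). Lemma D.1 is a standard maximal inequality, used in the spirit of Russo and Zou (2016).

## Appendix C: Proofs for the Random Chain

Put $\theta=1/(1+\eta)$, $L=\lceil\log^2n\rceil$ and $R=L^2$. "With high probability" means with probability tending to one.

We use the representation $P(b,\cdot)=\sum_{i\ge1}p_{b,i}\delta_{t_{b,i}}$ of Sethuraman (1994). The weights come from independent $\mathrm{Beta}(1,\eta)$ stick-breaking at each $b$, and they have mean intensity $\nu$. The targets $t_{b,i}$ are independent of the weights and i.i.d. from $\pi$. We call $(b,i)$ an *arrow*.

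Run walks one after another in the same $P$, and average over $P$. The urn rules of Blackwell and MacQueen (1973) then apply.

- The $r$th departure from a token uses a new arrow according to an independent coin of bias $\eta/(\eta+r-1)$.
- A new arrow points to $m$ with probability proportional to $a+H_m$, where $H_m$ counts the used arrows already pointing to $m$.

### C.1 Mixing

Let $\mu_\ell$ be the uniform distribution multiplied by $P^\ell$.

**Lemma C.1 (Good kernels).** With high probability, $P$ has a unique stationary law $\mu$ and satisfies the following conditions.

- (G1) $\max_v\|P^R(v,\cdot)-\mu\|_1\le n^{-10}$.
- (G2) $n\|\mu\|_2^2\le\log n$. In particular, $\mu(A)\le\sqrt{|A|\log n/n}$ for all $A\subseteq V$.
- (G3) A stationary walk of $R^2$ steps repeats a token with probability at most $n^{-1/3}$.

Moreover, $\|\mu-\mu_\ell\|_1\to0$ in probability as $n\to\infty$ and then $\ell\to\infty$.

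*Proof.* Run two walks $\omega,\omega'$ of at most $L$ steps. A *collision* occurs when a new arrow, or an independently drawn start, lands on a visited token. Each opportunity has conditional probability $O(L/n)$. So two or more collisions have probability $O(L^4/n^2)=o(1/n)$, and we discard that event.

*Independent uniform starts.* Let $\omega$ have length $\ell'$ and $\omega'$ length $\ell\le\ell'$. The endpoints agree exactly when, for some $j$, the walk $\omega'$ lands on $\omega_{\ell'-j}$ at time $\ell-j$ and then follows $j$ old arrows. Landing has probability $1/n$ if $j=\ell$, and $(1+o(1))(a+1)/(an)$ otherwise. Following has probability $\theta^j$. Hence
$$n\,\mathbb E\langle\mu_\ell,\mu_{\ell'}\rangle=c_\ell+o(1),\qquad c_\ell=\theta^\ell+(1+1/a)\sum_{j<\ell}\theta^j.\tag{11}$$

*A common uniform start.* Let both lengths be $L$. We show that the endpoints agree with probability at most $(c_\infty+o(1))/n$. There are three cases.

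1. There is no collision. Then $\omega'$ must follow $\omega$ throughout, which has probability $\theta^L=o(1/n)$.
2. The collision belongs to $\omega'$. Then $\omega$ is a simple path, and $\omega'$ makes one detour from it. A detour that closes a cycle cannot reach $\omega_L$ within $L$ steps. So $\omega'$ must land on $\omega_t$ at some time $t$ and follow $\omega$ afterwards. This has probability at most $c_\infty/n$.
3. The collision belongs to $\omega$. Then $\omega$ consists of a stem, a cycle and possibly an exit path. The only walk of length $L$ to its endpoint along these arrows is $\omega$ itself, so $\omega'=\omega$.

In the third case, a first collision at step $t$ has probability $O(t/n)$. It is independent of the coins, if we attach coins to tokens in order of discovery. The coins must then satisfy the following for some $k\ge t$. Each of the first $k$ tokens is left at least twice, with $2L$ departures in total. One of these tokens uses at most two arrows, and all the others use one.

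This event has probability at most $t\theta^{t-1}$. For fixed $t$, its probability also tends to zero as $L\to\infty$. Indeed, almost surely the coins bound $k$, and every token eventually opens a third arrow. By dominated convergence, the third case contributes $o(1/n)$.

*Conclusion.* Let $\Gamma=P^L-\mathbf 1\mu_L$. The two calculations give
$$\mathbb E\|\Gamma\|_F^2=\mathbb E\sum_v\|P^L(v,\cdot)\|_2^2-n\,\mathbb E\|\mu_L\|_2^2\to0.$$
On row vectors with sum zero, $P^L$ acts as $\Gamma$. When $\|\Gamma\|_F\le1/2$, iterating $L$ times proves uniqueness and (G1).

We also have $\mu-\mu_L=(\mu-\mu_0)\Gamma$, so $\|\mu-\mu_L\|_2\le2\|\Gamma\|_F\|\mu_L\|_2=o_{\mathbb P}(n^{-1/2})$. This proves (G2). It proves the final claim too, because (11) gives $n\mathbb E\|\mu_L-\mu_\ell\|_2^2=c_L-c_\ell+o(1)$.

Finally, let $r(v)$ be the probability of a repeat within $R^2$ steps from $v$. The collision bound gives $\mathbb E\sum_vr(v)=O(R^4)$. Now (G3) follows from Markov's inequality and $\sum_v\mu(v)r(v)\le\|\mu\|_2(\sum_vr(v))^{1/2}$. ∎

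Call $P$ *good* if (G1)–(G3) hold. Suppose that changing one token of $x$ changes a function $\Psi(x)$ by at most $c$. For good $P$,
$$\mathbb P\big(|\Psi-\mathbb E[\Psi\mid P]|>t\ \big|\ P\big)\le2\exp\Big(-\frac{t^2}{8TR^2c^2}\Big).\tag{12}$$
To see this, use (G1) to couple any two continuations so that they agree after $R$ steps, except with probability $n^{-10}$. The Doob martingale then has increments at most $2Rc$, and Azuma's inequality applies.

### C.2 Poisson Approximation

Let $I$ be $[2,T]$, possibly with one interval of at most $4R$ times removed. Define
$$\Pi_m=\{(t,x_{t-1}):t\in I,\ x_t=m\}.$$
Let $\Pi_m^\circ$ be a Poisson process on $[T]\times V$ with mean $\mu(b)P(b,m)$ at $(t,b)$. Write $N_m^\circ$ for its number of points and $D_m^\circ$ for its number of distinct second coordinates.

**Lemma C.2.** Conditionally on a good $P$, we have $\sum_m\mathrm{TV}(\Pi_m,\Pi_m^\circ)=O(n/R)$. Consequently, $\sum_m\mu(m)\mathrm{TV}(\Pi_m,\Pi_m^\circ)=o(1)$.

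*Proof.* Place in $I$ blocks of $R^2$ consecutive times, each preceded by $R+1$ unused times, so that $O(n/R)$ times are missed. Discarding the missed times changes $O(n/R)$ of the processes in expectation. By (G1), the blocks, each with its preceding token, can be replaced by independent stationary paths at total variation cost $Tn^{-10}$.

Within a block, the two processes have the same intensity. Let $e_m$ and $e_m^\circ$ be their values of $\mathbb E[\#;\#\ge2]$, where $\#$ is the number of points. The probabilities of the one-point configurations differ in total by at most $e_m+e_m^\circ$. So the total variation distance is at most $2(e_m+e_m^\circ)$.

By (G3), $\sum_me_m\le R^2n^{-1/3}$. Also $\sum_me_m^\circ\le R^4\|\mu\|_2^2$. Summing over blocks contributes $O(n^{2/3})$. The second claim follows from Cauchy–Schwarz and (G2). ∎

### C.3 Proof of Lemma 3.2(a) and (b)

**The fixed point.** The function $\chi$ is $1$-Lipschitz and satisfies $\chi(t)=t+O(t^2)$. We have $\int u\,d\nu=1$ and $\int u^2d\nu=\theta$. So the map in (5) preserves the stated class, and contracts the complete metric $\sup_t|\psi(t)-\tilde\psi(t)|/t^2$ by the factor $\theta$. This gives existence and uniqueness.

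**The Poisson counts.** We show that, in probability,
$$\frac1n\sum_m\mathbb P\big((N_m^\circ,D_m^\circ)=(j,d)\mid P\big)\to\mathbb P(N=j,D=d).\tag{13}$$
It suffices to treat generating functions at $z,\zeta\in[0,1]$. The generating function of $(N_m^\circ,D_m^\circ)$ is
$$\prod_b\big[(1-\zeta)e^{-f_{bm}}+\zeta e^{-(1-z)f_{bm}}\big],\qquad f_{bm}=T\mu(b)P(b,m).\tag{14}$$
It is $1$-Lipschitz in $(f_{bm})_b$ for the $\ell_1$ norm.

We make two approximations to its average over $m$. First, replace $\mu$ by $\mu_\ell$, with error at most $\tau\|\mu-\mu_\ell\|_1$. Second, delete all arrows of index greater than $K$. The expected error is at most $\tau$ times the probability that a walk of $\ell+1$ steps uses such an arrow. That probability is at most $(\ell+1)(1-\theta)^K+o(1)$.

Now (14) depends only on the incoming neighborhood of $m$ to depth $\ell+1$. Write $\pi_m=G_m/\sum_bG_b$, where the $G_b$ are i.i.d. Gamma variables with shape $a$ and mean one. Given $G$, each of the $nK$ arrows independently points to $m$ with probability $(1+o(1))G_m/n$.

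Explore backwards from two fixed tokens. For each $i\le K$, an explored token $b$ receives an asymptotically independent $\mathrm{Poisson}(G_b)$ number of arrows of index $i$. Their sources are uniform, and so carry fresh weights and asymptotically fresh Gamma variables. The exploration has tight size and, with high probability, meets no token twice. The two neighborhoods therefore converge to independent copies of a branching tree. It follows that the average of (14) has vanishing variance, and that its mean converges to the value on the tree.

On the tree, the arrow weights entering a vertex form a Poisson process of intensity $G\nu_K$, where $\nu_K=\sum_{i\le K}\mathrm{law}(p_{b,i})$. Let $W_0=1$, and let $W_{r+1}$ be the sum over children of the arrow weight times the child's $W_r$. Put
$$\psi_{r+1}(t)=\int\mathbb E[1-e^{-tuW_r}]\,\nu_K(du).$$
The Poisson exponential formula, averaged over $G$, gives $1-\mathbb Ee^{-tW_{r+1}}=\chi(\psi_{r+1}(t))$. The same formula shows that the tree value of (14) is (6) with $\psi_{\ell+1}$ in place of $\psi$.

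As $K\to\infty$, the measures $\nu_K$ increase to $\nu$, and the $\psi_r$ become iterates of the contraction. Letting $\ell\to\infty$ gives (6). It is a limit of generating functions and is continuous at $(1,1)$, so it defines a probability law. This proves (13).

**Part (b).** The fraction of tokens with given counts changes by at most $3/n$ when one entry of $x$ changes. Combine (12), Lemma C.2 and (13).

**Part (a).** The function $\psi$ is a limit of Bernstein functions, so it is Bernstein. It is not linear, because $\chi(t)<t$. Hence $A(z)=\delta-\psi(\tau-\tau z)$ has a positive coefficient at every $z^j$ with $j\ge1$.

Write (6) as $(1+(\delta-\zeta A(z))/a)^{-a}$. This gives the support and the law of $D$. Differentiating gives $\mathbb EN=\tau$ and $\mathbb E[ND]=\tau(1+\delta+\delta/a)$, and hence the value of $\mathbb E[qN]$. ∎

### C.4 Proof of Lemma 3.2(c)

Call an arrow *redundant* if an arrow of smaller index has the same source and target. Let $\sigma_b\le1$ be the total weight of redundant arrows at $b$. Then
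$$\mathbb E\sigma_b\le\sum_i(i-1)\,\mathbb Ep_{b,i}\ \mathbb E\|\pi\|_2^2=O(1/n).$$
For good $P$, the expected number of steps along redundant arrows is at most $R+1+T\|\mu\|_2(\sum_b\sigma_b)^{1/2}=o_{\mathbb P}(n)$.

At time $T$ we have $H_m\ge D_m$, and the number of such steps bounds $\sum_m(H_m-D_m)$. Also $n^{-1}\sum_mD_m\to\delta$ in probability. This follows from part (b), since $D_m\le N_m$ and $n^{-1}\sum_mN_m\to\mathbb EN$.

Given $x$ and the arrows used, the posterior mean of $\pi_m$ is $(a+H_m)/(an+\sum_bH_b)$. The $\ell_1$ distance from this vector to $(q_m/n)_m$ is bounded and tends to zero in probability. Conditioning on $x$ and applying Jensen's inequality proves the claim. ∎

### C.5 Proof of Corollary 4.1

With $1-e^{-t}$ in place of $\chi(t)$, equation (5) is solved by $\psi_\infty(t)=\eta\log(1+t/\eta)$. To check this, differentiate and use
$$\eta\int_0^1(1+cu)^{-\eta-1}(1-u)^{\eta-1}du=\frac1{1+c}.$$
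Since $|\chi(t)-(1-e^{-t})|\le t^2/(2a)$, the contraction gives $\psi\to\psi_\infty$ as $a\to\infty$. So (6) tends to
$$(1+\tau/\eta)^{-\eta}\Big(1-\frac{\tau z}{\tau+\eta}\Big)^{-\eta\zeta}.$$
Under this law, $D$ is Poisson with mean $\psi_\infty(\tau)$. The count $N$ is $\mathrm{Poisson}(\tau W)$, where $W$ is Gamma with shape $\eta$ and mean one. Extracting coefficients gives
$$\mathbb E[D\mid N]=\sum_{0\le i<N}\frac\eta{\eta+i}=\eta\log(1+N)+O_\eta(1).$$

The function $(1+u)\log(1+u)-u$ lies in $[0,u^2]$ and is asymptotic to $u^2/2$ at zero. The fourth moments of $D$ stay bounded as $a\to\infty$. Therefore
$$1-\frac{\Delta_2}{\Delta_0}=\frac{\mathbb E[q_2\log q_2]}{\mathbb E[q\log q]}\longrightarrow\frac{\mathrm{Var}\,\mathbb E[D\mid N]}{\eta\log(1+\tau/\eta)}.$$

It remains to bound the variance for $\tau\ge1$. Put $X=(1+N)/\tau$ and $s=\min(\eta,1)/2$. Then $\mathbb EX\le2$. Since $\mathbb E[1/X\mid W]\le1/W$, we also have $\mathbb EX^{-s}\le\mathbb EW^{-s}<\infty$. So $\mathbb E\log^2X$ is bounded uniformly in $\tau$, and the ratio tends to zero. ∎

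## Appendix D: Label Symmetry and First-Layer States

The joint law of $(P,x)$ is invariant under relabeling the tokens, and so is goodness of $P$. All integrands below are bounded, so kernels that are not good contribute $o(1)$. We assume $|g|\le1$.

### D.1 Short Summaries

**Lemma D.1.** Let $(\mathcal G_i)$ be a filtration, and let $U_i\in[-1,1]$ be $\mathcal G_{i+1}$-measurable. For each $z$ in a set of size at most $e^B$, with $B\ge1$, let $F_i(z)\in[-1,1]$ be $\mathcal G_i$-measurable. For any random element $Z$ of this set,
$$\mathbb E\Big|\frac1M\sum_{i=1}^MF_i(Z)U_i\Big|\le\frac1M\sum_{i=1}^M\mathbb E\big|\mathbb E[U_i\mid\mathcal G_i]\big|+2\sqrt{B/M}.$$

*Proof.* For fixed $z$, the martingale $\sum_iF_i(z)(U_i-\mathbb E[U_i\mid\mathcal G_i])$ is sub-Gaussian with variance proxy $M$. Its expected maximum absolute value over $z$ is at most $\sqrt{2M(B+\log2)}$. ∎

### D.2 A Single Position

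Fix $s\in[4R+1,T]$. Define the window and the outside data by
$$\omega=(x_{s-3R},\dots,x_s),\qquad y=(x_t:\ t\le s-3R\text{ or }t\ge s+R).$$
Take $I=[2,T]\setminus(s-3R,s+R]$, so that every $\Pi_m$ is a function of $y$. Let $O_m$ be the set of times in $\Pi_m$.

**Lemma D.2.** Fix $\varepsilon'\in(0,1)$, and let $Z=Z(y)$ take at most $\exp(n^{1-\varepsilon'})$ values. If $\mathbb E[g\mid N]=0$, then
$$\mathbb E[F(Z,\omega,O_{x_s})\,g_{x_s}]=o(1),$$
uniformly in $s$, $Z$ and $|F|\le1$. If $F$ ignores its last argument, $\mathbb E[Ng]=0$ suffices.

*Proof.* **Step 1: separating the window.** Write $v$ for the first token of $\omega$, and $(b,m)$ for its last two tokens. By (G1) and (G3), with high probability $m$ occurs only once in $(s-3R,s+R]$. Then $g_{x_s}=g(\Pi_m,b)$, meaning the value of $g$ on the counts of $\Pi_m$ with one added occurrence preceded by $b$.

By (G1), at total variation cost $O(n^{-10})$ we may take $\omega$ to be a fresh walk from $v$ given $(P,y)$. By (G2) and Markov's inequality, the tokens with $\mu(m)>\log^2n/n$ have stationary mass at most $1/\log n$. So the desired expectation is $\mathbb E\Psi_{Z,v}(y)+o(1)$, where
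$$\Psi_{z,v}(y)=\mathbb E_{\omega\text{ from }v}\big[F(z,\omega,O_m)\,g(\Pi_m,b)\,\mathbb I\{\mu(m)\le\log^2n/n\}\big].$$

**Step 2: removing the occurrence times.** Fix $z$ and $v$. Changing one token of $y$ changes at most three of the $\Pi_m$, and so changes $\Psi_{z,v}$ by $O(\log^2n/n)$. By (12), a deviation of size $t$ from its mean given $P$ has probability at most $2\exp(-\Omega(t^2n/\log^{12}n))$. A union bound lets us replace $\Psi_{z,v}$ by this mean for all $z,v$ at once.

Lemma C.2 then replaces $\Pi_m$ by $\Pi_m^\circ$, and we drop the indicator again. Given $N_m^\circ=j$, the times of $\Pi_m^\circ$ are i.i.d. uniform and independent of its second coordinates. The desired expectation is therefore
$$\mathbb E\sum_{j\ge0}F_j(Z,\omega)\,\gamma_j(b,m)+o(1),\qquad\gamma_j(b,m)=\mathbb E[g(\Pi_m^\circ,b);\,N_m^\circ=j\mid P].\tag{15}$$
Here $F_j$ is the average of $F$ over $j$ uniform times.

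By the Mecke formula for Poisson processes and (13), the stationary mean of $\gamma_j$ satisfies
$$\sum_{b,m}\mu(b)P(b,m)\gamma_j(b,m)=\frac1T\sum_m\mathbb E\big[N_m^\circ g(N_m^\circ,D_m^\circ);\,N_m^\circ=j+1\mid P\big]\to\frac{\mathbb E[Ng;\,N=j+1]}\tau$$
in probability. For $g=1$, both sides sum to one over $j$. So large $j$ are asymptotically negligible in (15).

Under the first hypothesis, every limit is zero and we treat each $\gamma_j$ separately. Under the second, $F_j=F$ and we treat $\sum_j\gamma_j$. In both cases, it remains to prove
$$\mathbb E[F(Z,\omega)\,\gamma(b,m)]=o(1).\tag{16}$$
Here $|\gamma|\le1$, its stationary mean $\bar\gamma$ tends to zero in probability, and its value is unchanged when $(P,b,m)$ are relabeled together.

**Step 3: removing the labels.** Given $(P,y)$, draw $M=\lceil n^{1-\varepsilon'/2}\rceil$ independent windows $\omega^1,\dots,\omega^M$ from $v$. Let $U_i$ be $\gamma$ evaluated at the end of $\omega^i$, and let $\mathcal G_i=\sigma(\omega^{\le i},U_{<i})$. By Lemma D.1, (16) follows if $\mathbb E|\mathbb E[U_i\mid\mathcal G_i]|=o(1)$ uniformly in $i$.

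Relabeling the windows while keeping the $U$'s fixed preserves their joint law. Hence $\mathbb E[U_i\mid\mathcal G_i]$ depends only on $U_{<i}$ and on the equality pattern among the tokens of $\omega^{\le i}$.

By (G1) and (G2), the last $2R$ tokens of $\omega^i$ meet the earlier windows with probability $O(R\sqrt{MR\log n/n})=o(1)$. By (G3), $\omega^i$ has no repeated token with high probability. So, with high probability, the last $2R$ tokens are new and distinct.

On that event, the sign of $\mathbb E[U_i\mid\mathcal G_i]$ agrees with a variable measurable with respect to
$$\mathcal H=\sigma\big(P,\ \omega^{<i},\ \text{the first }R\text{ steps of }\omega^i\big).$$
By (G1), $\mathbb E[U_i\mid\mathcal H]=\bar\gamma+o(1)$. Multiplying $U_i$ by the sign and taking expectations gives $\mathbb E|\mathbb E[U_i\mid\mathcal G_i]|\le\mathbb E|\bar\gamma|+o(1)=o(1)$. ∎

### D.3 Proof of Proposition 3.3

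Put $M=\lceil\sqrt n\rceil$, so that $\xi$ has $o(M)$ bits.

**Part (a).** Split all but $o(n)$ of the labels into groups of size $M$. By exchangeability, the values $g_m$ within a group are sampled without replacement from the multiset $\{g_m\}_{m\in V}$. The mean of this multiset tends to zero by Lemma 3.2(b), and removing up to $M$ values shifts it by $O(M/n)$. Apply Lemma D.1 to each group.

**Part (b).** Split all but $o(n)$ of the positions into arithmetic progressions $s_1<\dots<s_M$ with step $4R$ and $s_1>4R$. For one progression, set
$$U_i=g_{x_{s_i}},\qquad\mathcal G_i=\sigma(h_{s_1},\dots,h_{s_i},U_{<i}).$$
By Lemma D.1, it suffices to show that, uniformly in the progression, in $i$ and in $|F|\le1$,
$$\mathbb E[F(h_{s_1},\dots,h_{s_i},U_{<i})\,U_i]=o(1).\tag{17}$$

Use the notation of Section D.2 with $s=s_i$. By (G1) and (G2), the probability that some token at a time in $(s-3R,s+R]$ lies in $\{x_{s_j}:j<i\}$ is $O(R\sqrt{M\log n/n})=o(1)$. So, with high probability, $U_{<i}$ can be computed from $y$, and $x_s$ differs from every earlier $x_{s_j}$.

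For a fixed label $c$, let $Z_c(y)$ consist of:

- the token $x_1$ and the states $h_{s_j}$ for $j<i$;
- the token and type counts of each $x_{s_j}$, $j<i$, computed from $y$;
- the partial sum $\sum_{t\le s-3R}\Phi((s,c),(t,x_t))$;
- the times at which $c$ occurs in $y$, or a failure symbol if there are more than $\log n$ of them.

The expected number of occurrences of $c$ is $T/n$, so failure has probability $o(1)$. The variable $Z_c$ has $O(M(S+\log n))=O(n^{1-\varepsilon})$ bits, so Lemma D.2 applies to it.

*Positional layer.* The partial sum does not depend on $c$, and $\omega$ supplies the remaining terms of $h_s$. With high probability, all arguments of $F$ in (17) are therefore determined by $(Z_c,\omega)$. The second case of Lemma D.2 proves (17).

*General layer.* Now the sum depends on the query token, so we fix that token by symmetry. Draw $c$ uniformly and independently, and obtain $\tilde x$ from $x$ by exchanging the labels $c$ and $x_s$ everywhere. Then $\tilde x$ has the same law as $x$, and every $U_j$ is unchanged. We may therefore evaluate (17) on $\tilde x$ and condition on $c$.

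We have $\tilde x_s=c$. With high probability, $\tilde x_{s_j}=x_{s_j}$ for all $j<i$, because each $x_{s_j}$ equals $c$ with probability $1/n$. So the sums stored in $Z_c$ use the correct query tokens for $\tilde x$.

Their summands are wrong only at times where $x_t\in\{c,x_s\}$. Those times, and the tokens there, are known from $(Z_c,\omega,O_{x_s})$. We can subtract the wrong summands, add the correct ones, and add the terms from the window. With high probability, all arguments of $F$ are thus determined by $(Z_c,\omega,O_{x_s})$. The first case of Lemma D.2 proves (17). ∎

### D.4 Proof of Lemma 3.2(d)

Apply Lemma D.2 with $s=T$, $F=1$ and $g=\mathbb I\{N=j\}-j\mathbb P(N=j)/\tau$. This gives $\mathbb P(N_{x_T}=j)\to j\mathbb P(N=j)/\tau$.

With high probability $x_1\ne x_T$, and then $Y=N_{x_T}-1$. By (6), the limiting generating function of $Y$ is $(\chi\circ\psi)'(\tau-\tau z)$. Since $\rho=\eta\int_0^1z^{\eta-1+Y}dz$, we obtain
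$$\mathbb E\rho\to\eta\int_0^1(1-u)^{\eta-1}(\chi\circ\psi)'(\tau u)\,du=\psi'(\tau).$$
The last equality is the derivative of (5). The limit is positive because $Y$ is tight. ∎
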